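\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{\LARGE\bfseries An Algorithm Has Tight Generalization Bounds\\ Exactly When a Stable Algorithm Matches It}
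\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the binary classification algorithms that have tight generalization bounds, when the bound may use the marginal distribution of the inputs or a constant number of unlabeled examples. Over any collection of distributions closed under label noise, an algorithm has tight bounds if and only if some stable algorithm is as accurate as the better of its output and the negation of its output. The algorithm itself may be arbitrarily unstable. For a fixed marginal, we show that nearly-orthogonal targets are the only obstruction. We also prove that generalization bounds can be boosted: a high-confidence bound that certifies a loss slightly below $1/2$ can be converted, as a black box, into an arbitrarily tight one. None of the results depends on the size of the domain or of the model.
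\end{abstract}

\tableofcontents
\pagebreak

\section{Introduction}

A generalization bound for a learning algorithm $A$ is a number $b(S)$, computed from a training set $S$ of $m$ examples, such that with high probability
\[
L_\cD(A(S))\le b(S),
\]
where $L_\cD$ is the population loss. The bound is \emph{tight} if the two sides are also close with high probability. A tight bound thus reports how well the trained model performs, without a validation set.

Gastpar, Nachum, Shafer and Weinberger showed that in overparameterized settings a bound must take the algorithm or the distribution into account in order to be tight \cite{GNSWa}. They then asked which algorithms have tight bounds \cite{GNSWb}. They found a sufficient condition, stability, and an obstruction, a bias towards about $2^m$ nearly-orthogonal functions. These leave a wide gap. Stability is not necessary, and the exact criterion in \cite{GNSWb}, a small posterior variance of the loss, is a reformulation of the estimation problem.

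\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{question}
What property of a learning algorithm decides whether it has tight generalization bounds? How far is stability from being necessary, and is there any obstruction besides near-orthogonality?
\end{question}
\end{minipage}}
\end{center}

We answer this question for binary classification, for bounds that have some access to the distribution of the inputs. The answer does not depend on how the algorithm works. All that matters is whether its successes could have been achieved with a few examples to spare.

\subsection{Setting}

A hypothesis is a function $h:\cX\to[-1,1]$, viewed as a classifier whose prediction in $\pmo$ at $x$ has mean $h(x)$. For a distribution $\cD$ on $\cX\times\pmo$, its \emph{advantage} over chance is
\[
\adv_\cD(h)=\E_{(x,y)\sim\cD}[y\,h(x)]=1-2L_\cD(h).
\]
For each sample size $m$ we are given a finite domain $\cX_m$ of any size, a collection $\bbD_m$ of distributions on $\cX_m\times\pmo$, and a deterministic algorithm $A_m$ mapping $m$ examples to a hypothesis. We usually omit the index $m$.

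Estimators, and the learners with which we compare $A$, receive an \emph{auxiliary input}. It consists of random coins and of unlabeled examples drawn from the marginal of $\cD$, independently of $S$. \emph{The number of unlabeled examples must be bounded independently of $m$.} We say that an event holds \emph{with confidence $1-\varepsilon$} if, for all large enough $m$ and all $\cD\in\bbD_m$, it has probability at least $1-\varepsilon$ over $S\sim\cD^m$ and the auxiliary inputs.

\begin{definition}[Estimability]\label{def:est}
The pair $(A,\bbD)$ is \underline{estimable} if for every $\varepsilon>0$ there is an estimator $\cE$ such that $|\cE(S)-L_\cD(A(S))|\le\varepsilon$ with confidence $1-\varepsilon$.
\end{definition}

Estimability is the same as having tight bounds: $\cE(S)+\varepsilon$ is a tight bound, and a tight bound is an estimator.

Suppose that the members of $\bbD_m$ share one marginal, as they do in both inestimability theorems of \cite{GNSWb}. Then the estimator can generate the unlabeled examples itself, and it can be made deterministic by averaging over its auxiliary input. In this case no extra data is used at all, and Definition~\ref{def:est} says exactly that $(A,\bbD)$ is $(\varepsilon,\delta,m)$-uniformly estimable in the sense of \cite{GNSWb} for all fixed $\varepsilon,\delta>0$ and all large $m$.

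\begin{definition}[Noise-closed collections]
Let $\cD^{(\rho)}$ be obtained from $\cD$ by replacing the label with a fair coin with probability $\rho$. A collection $\bbD$ is \underline{noise-closed} if $\cD^{(\rho)}\in\bbD$ for all $\cD\in\bbD$ and $\rho\in[0,1]$.
\end{definition}

The collection of all distributions is noise-closed, and so is the collection of all distributions with a given marginal. Deterministic labels are treated in Remark~\ref{rem:det}.

\subsection{Examples}

The following examples illustrate our characterization (Theorem~\ref{thm:main}). They are verified in Appendix~\ref{app:examples}.

\begin{example}[Gaussian elimination]\label{ex:parity}
Let $\cX=\bbF_2^d$ with the uniform marginal, where $d=d(m)$, and let $\bbD$ consist of the parity functions with any amount of label noise. Let $A$ return the lexicographically first consistent parity, or the zero hypothesis if there is none. Then $(A,\bbD)$ is estimable if and only if $m-d\to\infty$. In every other case there is a family of parities that $A$ learns with almost no example to spare.
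\end{example}

\begin{example}[Fewer than $2^m$ targets]\label{ex:count}
Fix $c>0$, and suppose that every member of $\bbD_m$ is labeled by one of $2^{(1-c)m}$ given functions into $\pmo$. Then \emph{every} algorithm is estimable, whatever hypotheses it outputs. So the exponent in the construction of \cite{GNSWb}, which uses $2^m+1$ functions, cannot be lowered by a constant factor.
\end{example}

\begin{example}[Access to the marginal is needed]\label{ex:unlabeled}
For $s\in\bbF_2^m$, let $\cD_s$ produce the input $(v,s\cdot v)$, with $v$ uniform in $\bbF_2^m$, and the label $+1$. Let $A$ find some $\hat s$ consistent with the training inputs and return $h(v,t)=(-1)^{t+\hat s\cdot v}$. The constant hypothesis $+1$ is at least as good as $h$ and $-h$, with or without label noise. Yet the loss of $A$ cannot be estimated without unlabeled examples.
\end{example}

\subsection{Our Results}

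Our main result is the following characterization.

\begin{theorem*}[Informal version of Theorem~\ref{thm:main}]
Over a noise-closed collection, the following are equivalent.
\begin{enumerate}
\item[(a)] $A$ has tight generalization bounds.
\item[(b)] Some stable learner is as accurate as the better of $A(S)$ and $-A(S)$.
\item[(c)] The same accuracy can be reached with any constant number of examples withheld.
\item[(d)] Whenever $A(S)$ departs from chance, some learner departs from chance with any constant number of examples withheld.
\end{enumerate}
\end{theorem*}

So stability is necessary after all, once it is required of a competitor of $A$ rather than of $A$ itself. Condition (c) makes the learnability--estimability trade-off of \cite{GNSWa} exact: $A$ has a tight bound precisely when its accuracy could also have been reached while setting aside a validation set. Condition (d) is the easiest to check. For instance, if a neural network trained on half of the data beats chance by a constant with high probability, then the network trained on all of the data has tight bounds, however chaotic its training is. The equivalence also holds when all procedures must run in polynomial time.

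The obstruction of \cite{GNSWb} has a converse as well.

\begin{theorem*}[Informal version of Theorem~\ref{thm:orth}]
For a noise-closed collection with a common marginal, $A$ has no tight bounds if and only if, under some prior and with constant probability, $A(S)$ correlates with the target although a few examples earlier the target was nearly orthogonal to almost all remaining candidates.
\end{theorem*}

The characterization rests on two finite-sample theorems. Theorem~\ref{thm:cert} says that whatever a valid bound certifies with confidence $1-\delta$ can be achieved with about $\log_2(1/\delta)$ fewer examples. Theorem~\ref{thm:universal} gives one universal black-box estimator that works for every algorithm and every distribution, provided it is handed any hypothesis that beats chance. Combining them yields an analogue, for generalization bounds, of the equivalence between weak and strong learning \cite{Schapire}.

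\begin{theorem*}[Informal version of Theorem~\ref{thm:boost}]
Any bound that is valid with high enough confidence can be converted into a valid bound that is within $\varepsilon$ of the population loss whenever the original bound is below $1/2-\varepsilon$. The conversion uses a constant number of unlabeled examples and of calls to the algorithm and the original bound.
\end{theorem*}

This applies to all distribution-free bounds, including VC, compression and PAC-Bayes bounds, such as the non-vacuous bounds of \cite{DR}.

The results have two limitations. First, the constants are enormous. The number of withheld and unlabeled examples is doubly exponential in a power of $1/\varepsilon$, so the theorems settle which bounds exist but do not give a practical method. Second, we do not characterize estimability when the marginal is unknown and no unlabeled example is available. Example~\ref{ex:unlabeled} shows that the answer there must be different.

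\subsection{Related Works}

The closest works are \cite{GNSWa,GNSWb}. Feldman, Kale, Raman, Talwar and Tewari \cite{FKRTT} extend the problem to general data-dependent events, with further sufficient conditions and lower bounds. Feldman, Kale, Majid and Talwar \cite{FKMT} use sample amplification \cite{AGSV} to estimate every known rule, as a black box, on domains of size $o(m^2/\log^2m)$. They also allow domains of size $e^{o(m)}$ if the sample size is random. These estimators need no unlabeled data and have polynomial rates. They apply in regimes where all algorithms are estimable. We consider a fixed sample size and arbitrarily large domains, where some algorithms are estimable and others are not, and we determine which.

Error estimation under stability goes back to \cite{RW,KR}. Shalev-Shwartz et al.\ \cite{SSSS} characterize \emph{learnability} by the existence of a stable algorithm. Our construction of a stable learner uses the known stabilizing effect of bagging \cite{SBW}. Unlabeled data has been used to transfer a bound to a nearby hypothesis \cite{Kaariainen,BZG}, to obtain bounds by training on randomly labeled points \cite{RATT}, and to predict the test error from disagreement under a calibration assumption \cite{JNBK}. Foong et al.\ \cite{Foong} compare PAC-Bayes bounds with validation sets.

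Several ideas in the proofs are borrowed. Running a learner on all labelings of a few unlabeled points appears in \cite{HKLM}. The use of entropy increments to control posterior correlations (Claims~\ref{cl:close} and~\ref{cl:pure}) is the pinning, or correlation rounding, argument of \cite{Montanari,RT}. The passage from priors to worst-case guarantees is a standard minimax argument, also discussed in \cite{FKRTT}. Claim~\ref{cl:flat} is motivated by channel dispersion, where a coding threshold is sharper than $\sqrt m$ only if the information density is constant \cite{PPV}. The jumps that it concerns are an extreme form of all-or-nothing transitions \cite{RXZ}.

\subsection{Preliminaries}

We write $S_n$ for the first $n$ examples of $S$, $\circ$ for concatenation, and $\sigma S$ for $S$ reordered by a permutation $\sigma$. Inner products and norms of functions on $\cX$ refer to the marginal of $\cD$. With $f_\cD(x)=\E[y\mid x]$ we have
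\[
\adv_\cD(h)=\ip{h,f_\cD},\qquad \adv_{\cD^{(\rho)}}(h)=(1-\rho)\adv_\cD(h).
\]
Logarithms are natural unless marked otherwise, $t_+=\max\{t,0\}$, and $O(\cdot)$ hides absolute constants.

\begin{definition}[Stability]
A learner $B$ is \underline{$(\varepsilon,k)$-stable} if $\|B(S_{m-k})-B(S)\|_1\le\varepsilon$ with confidence $1-\varepsilon$, where the two runs have independent auxiliary inputs. It is \underline{symmetric} if the distribution of its output does not depend on the order of the examples.
\end{definition}

For hypotheses with values in $\pmo$, this norm is twice the probability of disagreement, so this is the hypothesis stability of \cite{GNSWb}. Symmetry excludes learners that are stable only because they ignore their last $k$ examples.

\section{A Necessary Condition for Valid Bounds}

\begin{definition}[Certifying learner]
A \underline{certifying learner} maps $m$ examples and an auxiliary input to a hypothesis $h$ and a \emph{certificate} $c\in[-1,1]$. It is \underline{$\delta$-valid} over $\bbD$ if $\PP[\adv_\cD(h)\ge c]\ge1-\delta$ for every $\cD\in\bbD$. We write $c(S)$ for its certificate on $S$ with a fresh auxiliary input.
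\end{definition}

An algorithm together with a bound $b\in[0,1]$ is a certifying learner, with $c=1-2b$.

\begin{theorem}\label{thm:cert}
Let $1\le k<m$, $\eta\in(0,1)$ and $\delta\le\eta^3/(128\,k\,2^k)$. Let $C$ be a certifying learner that is $\delta$-valid over a noise-closed collection $\bbD$. Then there is a learner $B$ such that for every $\cD\in\bbD$ and every permutation $\sigma$,
\[
\PP_{S\sim\cD^m}\bigl[\adv_\cD(B(S_{m-k}))\ge c(\sigma S)\bigr]\ge1-\eta .
\]
The learner makes at most $16\cdot2^k/\eta^2$ calls to $C$, and draws at most $4k/\eta$ unlabeled examples besides those used in these calls.
\end{theorem}

The proof appears in Appendix~\ref{app:cert}. The point is that a valid bound must remain valid when $k$ labels are random. So $B$ can try all labelings of $k$ unlabeled points and trust the best certificate.

\section{A Sufficient Condition for Estimability}

The next theorem is the main technical result. The hypothesis $w$ in it need not be related to the algorithm $a$.

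\begin{theorem}\label{thm:universal}
For every $k\ge512$ there is a procedure $\Psi_k$, with output in $[-1,1]$, that has the following property. Let $\cX$ be any finite domain, $\cD$ any distribution on $\cX\times\pmo$, $a$ any algorithm that takes $k$ examples, and $w$ any hypothesis. Given $T\sim\cD^k$, another $21k^3$ unlabeled examples, and $k^{O(k)}$ black-box queries to $a$ and $w$, the procedure satisfies
\[
\adv_\cD(w)^2\cdot\E\bigl|\Psi_k-\adv_\cD(a(T))\bigr|\le\omega(k),\qquad\text{where }\omega(k)=O\bigl((\log\log k)^{-1/4}\bigr).
\]
\end{theorem}

The proof appears in Appendix~\ref{app:universal}. It compares two Bayes predictors, which have seen slightly fewer and slightly more than $k$ labels. If they agree, the first one predicts the loss of $a(T)$. Otherwise there is an abrupt jump between them. A symmetry argument shows that an abrupt jump multiplies the probability of the true label by nearly the same factor on every example. With two labels, this can happen only if the first predictor is a fair coin, and $w$ rules that out.

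Applying the theorem to the last $k$ of the $m$ examples makes its cost independent of $m$.

\begin{corollary}\label{cor:abstain}
For all $\varepsilon,\gamma\in(0,1)$ there are $k=\exp\exp O\bigl((\varepsilon\gamma)^{-8}\bigr)$ and a black-box procedure that either abstains or outputs a number, such that for all $m>k$, all algorithms $A$, all learners $B$ and all distributions $\cD$, with probability at least $1-\varepsilon$:
\begin{enumerate}
\item if it outputs a number, this number is within $\varepsilon$ of $\adv_\cD(A(S))$;
\item if $|\adv_\cD(B(S_{m-k}))|\ge\gamma$, it does not abstain.
\end{enumerate}
It runs $B$ once, runs $A$ at most $k^{O(k)}$ times, and draws $21k^3$ further unlabeled examples.
\end{corollary}

\begin{proof}
Write $S=S_{m-k}\circ T$. Condition on $S_{m-k}$ and on $w=B(S_{m-k})$, and let $a(\cdot)=A(S_{m-k}\circ\cdot)$. Let $\hat w$ be the empirical advantage of $w$ on $T$. Abstain if $|\hat w|<\gamma/2$, and otherwise output $\Psi_k$.

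By Chebyshev's inequality, $|\hat w-\adv_\cD(w)|\le\gamma/4$ except with probability $16/(k\gamma^2)$. On this event the second item holds, and a number is output only if $|\adv_\cD(w)|\ge\gamma/4$. For such $w$, Theorem~\ref{thm:universal} and Markov's inequality show that $\Psi_k$ errs by more than $\varepsilon$ with probability at most $16\,\omega(k)/(\gamma^2\varepsilon)$. Choose $k$ so that both probabilities are at most $\varepsilon/2$.
\end{proof}

\begin{theorem}[Boosting generalization bounds]\label{thm:boost}
For every $\varepsilon\in(0,1/2)$ there are $\delta>0$ and $k\in\mathbb N$ as follows. Let $m>k$, let $\bbD$ be noise-closed, and let $A$ and $b$ satisfy $b\in[0,1]$ and $\PP[L_\cD(A(S))\le b(S)]\ge1-\delta$ for all $\cD\in\bbD$. Then there is a bound $b^*$ such that for every $\cD\in\bbD$, with probability at least $1-\varepsilon$,
\[
L_\cD(A(S))\le b^*(S),\qquad\text{and}\qquad b(S)\le\tfrac12-\varepsilon\ \Longrightarrow\ b^*(S)\le L_\cD(A(S))+\varepsilon .
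\]
The numbers of unlabeled examples and of calls to $A$ and $b$ needed to compute $b^*$ depend only on $\varepsilon$.
\end{theorem}

\begin{proof}
Take $k$ from Corollary~\ref{cor:abstain} with parameters $\varepsilon/2$ and $\gamma=2\varepsilon$. Take $\delta$ and $B$ from Theorem~\ref{thm:cert} with $\eta=\varepsilon/2$ and $c=1-2b$. Run the procedure of the corollary. Let $b^*=1$ if it abstains, and $b^*=(1-z)/2+\varepsilon/4$ if it outputs $z$.

With probability at least $1-\varepsilon$ the conclusions of both results hold. Then an output $z$ gives $0\le b^*-L_\cD(A(S))\le\varepsilon/2$. Moreover, $b(S)\le1/2-\varepsilon$ implies $\adv_\cD(B(S_{m-k}))\ge2\varepsilon$, so in that case the procedure does not abstain.
\end{proof}

\section{The Characterization}

\begin{theorem}\label{thm:main}
If every $\bbD_m$ is noise-closed, then the following are equivalent.
\begin{enumerate}
\item[(a)] $(A,\bbD)$ is estimable.
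\item[(b)] For all $\varepsilon>0$ and $k\in\mathbb N$ there is a symmetric $(\varepsilon,k)$-stable learner $B$ such that, with confidence $1-\varepsilon$,
\[
\adv_\cD(B(S))\ge|\adv_\cD(A(S))|-\varepsilon .
\]
\item[(c)] For all $\varepsilon>0$ and $k\in\mathbb N$ there is a learner $B$ such that, with confidence $1-\varepsilon$,
\[
\adv_\cD(B(S_{m-k}))\ge|\adv_\cD(A(S))|-\varepsilon .
\]
\item[(d)] For every $\varepsilon>0$ there is $\gamma>0$ such that for every $k\in\mathbb N$ there is a learner $B$ satisfying, with confidence $1-\varepsilon$,
\[
|\adv_\cD(A(S))|\ge\varepsilon\ \Longrightarrow\ |\adv_\cD(B(S_{m-k}))|\ge\gamma .
\]
\end{enumerate}
The implications $(b)\Rightarrow(c)\Rightarrow(d)\Rightarrow(a)$ hold for arbitrary collections.
\end{theorem}

The proof appears in Appendix~\ref{app:main}. Each implication is a black-box reduction whose number of calls does not depend on $m$, and $\Psi_k$ is a finite lookup table. Hence, if $A$ runs in polynomial time, the theorem remains true when the estimators and learners must do so too. Here the running time includes the evaluation of hypotheses.

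By (d), estimability depends only on \emph{when} an algorithm departs from chance. In particular, over a noise-closed collection, if $A$ is estimable and $|\adv_\cD(A'(S))|\le|\adv_\cD(A(S))|$ always holds, then $A'$ is estimable too.

\begin{remark}[Deterministic labels]\label{rem:det}
Theorem~\ref{thm:main} also holds if $\bbD_m$ consists of all deterministic labelings of a marginal whose largest atom is $\alpha=o(m^{-2})$. Indeed, given any $\cD$ with this marginal, draw a labeling $F$ whose values $F(x)\in\pmo$ are independent with means $f_\cD(x)$. Unless an input repeats, which has probability at most $m^2\alpha$, a sample labeled by $F$ is distributed as a sample from $\cD$. Given this sample, $\ip{A(S),F-f_\cD}$ has mean at most $2m\alpha$ in absolute value and variance at most $\alpha$. So an estimator for the deterministic labelings also works for all distributions with this marginal, and these form a noise-closed collection.
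\end{remark}

Finally, we describe the obstruction. Suppose that the members of $\bbD_m$ share a marginal. Draw $\cD$ from a finitely supported prior on $\bbD_m$, draw $S\sim\cD^m$, and let $\nu$ be the posterior given $S_{m-k}$. Define the \emph{overlap}
\[
\ov_k=\E_{\cD'\sim\nu}\,\ip{f_\cD,f_{\cD'}}^2 .
\]
It is small when the target is nearly orthogonal to almost all candidates that remain after $m-k$ examples.

\begin{theorem}\label{thm:orth}
If every $\bbD_m$ is noise-closed and has a common marginal, then (a)--(d) are equivalent to:
\begin{enumerate}
\item[(e)] For every $\varepsilon>0$ there is $\gamma>0$ such that for every $k\in\mathbb N$, all large enough $m$, and every finitely supported prior on $\bbD_m$,
\[
\PP\bigl[\,|\adv_\cD(A(S))|\ge\varepsilon\ \text{ and }\ \ov_k<\gamma\,\bigr]\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

The proof appears in Appendix~\ref{app:orth}.

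\addcontentsline{toc}{section}{Appendices}
\appendix

\section{Proof of Theorem~\ref{thm:cert}}\label{app:cert}

Let $r=\lfloor4/\eta\rfloor$. The learner $B$ independently draws uniform permutations $\sigma_1,\dots,\sigma_r$ of $[m]$, auxiliary inputs $\xi_1,\dots,\xi_r$ for $C$, and $k$-tuples $x^1,\dots,x^r$ of unlabeled examples. For all $s,t\in[r]$ and $y\in\pmo^k$, it runs $C$ with auxiliary input $\xi_s$ on
\[
\sigma_s\bigl(S_{m-k}\circ(x^t,y)\bigr),
\]
where $(x^t,y)$ is the tuple $x^t$ labeled by $y$. Let $c^*$ be the largest certificate obtained. If $c^*>0$, then $B$ returns the corresponding hypothesis. Otherwise it returns the zero hypothesis.

\paragraph{The best certificate is correct.}
Let $\rho=k/m$. In a sample of size $m$ from $\cD^{(\rho)}$, the number of labels replaced by coins is binomial, with mean and mode $k$. By Markov's inequality it lies in $\{0,\dots,2k-1\}$ with probability at least $1/2$. So it equals $k$ with probability at least $1/(4k)$.

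Conditioned on this event, the sample is distributed as $\sigma_s(S_{m-k}\circ(x^t,y))$, for fixed $s,t$ and uniformly random $y$. Since $\cD^{(\rho)}\in\bbD$, the output $(h,c)$ of such a run violates
\[
(1-\rho)\adv_\cD(h)\ge c
\]
with probability at most $4k\delta$. Summing over $s$, $t$ and $y$, some run of $B$ violates it with probability at most $r^22^k\cdot4k\delta\le\eta/2$. If no run does, then $\adv_\cD(B(S_{m-k}))\ge\max\{c^*,0\}$.

\paragraph{The best certificate is large.}
Write $S=S_{m-k}\circ T_0$. For a tuple $T$ of $k$ labeled examples, let $c_s(T)$ be the certificate on $\sigma_s(S_{m-k}\circ T)$ with auxiliary input $\xi_s$, and let $M(T)=\max_{s}c_s(T)$.

If $\tau$ is an independent uniform permutation, then $\tau S$ is distributed as $S$, and $\sigma\tau,\sigma_1\tau,\dots,\sigma_r\tau$ are independent and uniform. Hence $c(\sigma S),c_1(T_0),\dots,c_r(T_0)$ are exchangeable, and
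\[
\PP[c(\sigma S)>M(T_0)]\le\frac1{r+1}.
\]
For the analysis, let $T_t$ be $x^t$ with labels drawn from $\cD$. Then $T_0,\dots,T_r$ are i.i.d.\ and independent of the function $M$, so
\[
\PP\Bigl[M(T_0)>\max_{t\in[r]}M(T_t)\Bigr]\le\frac1{r+1}.
\]
Since $B$ tries all labelings, $c^*\ge\max_{t\in[r]}M(T_t)$. Thus $c^*\ge c(\sigma S)$ except with probability $2/(r+1)\le\eta/2$. \qed

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

\subsection{Reduction to a Prior}

The procedure first rounds all values of $w$ and of the outputs of $a$ to multiples of $1/k$. This changes the left-hand side in the theorem by $O(1/k)$, so we assume that these values are already rounded.

An \emph{instance} is a tuple $\iota=(\cX,\cD,a,w)$. Given an instance, let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be i.i.d.\ from $\cD$, and put
\[
f=f_\cD,\qquad h=a(Z_1,\dots,Z_k).
\]
The \emph{table} of a finite set $N\subseteq\mathbb Z$ is the array of values
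\[
w(X_i),\qquad a\bigl((X_{i_1},y_1),\dots,(X_{i_k},y_k)\bigr)(X_i)\qquad(i,i_1,\dots,i_k\in N,\ y\in\pmo^k).
\]
For $L\subseteq N$, the \emph{view} $V(L,N)$ consists of the table of $N$ and the labels $(Y_i)_{i\in L}$. It does not contain the points $X_i$. So it ranges over a finite set that is the same for all instances.

We seek $\Psi_k$ among the $[-1,1]$-valued functions of
\[
V^*=V\bigl([k],\ [k]\cup\{-1,\dots,-21k^3\}\bigr).
\]
This view can be computed with the resources in the theorem. These functions form a compact convex set. For each instance, the risk $\ip{w,f}^2\,\E|\Psi(V^*)-\ip{h,f}|$ is convex and continuous in $\Psi$. By Lemma~\ref{lem:minimax}, it suffices to find, for each finitely supported prior on instances, a function $\Psi$ whose average risk is at most $\omega(k)$.

Fix such a prior. From now on $\iota$ is random, and all probabilities include its choice. The joint law of $\iota$ and $(Z_i)$ is invariant under permutations of the indices.

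\subsection{Entropy Increments}

For $i\in N\setminus L$, let $P_i(L,N)$ be the conditional probability, given $V(L,N)$, of the value that $Y_i$ actually takes. By exchangeability, the conditional entropy
\[
H(|L|,|N|)=-\E\log P_i(L,N)
\]
depends only on the two sizes. It lies in $[0,\log2]$ and is non-increasing in each argument.

\begin{claim}\label{cl:close}
Let $L\subseteq L'$, $N\subseteq N'$, $i\in N\setminus L'$ and $\Delta=H(|L|,|N|)-H(|L'|,|N'|)$. Then
\begin{gather*}
\E\bigl|\log P_i(L',N')-\log P_i(L,N)\bigr|\le3\sqrt\Delta,\\
\E\bigl(\E[Y_i\mid V(L',N')]-\E[Y_i\mid V(L,N)]\bigr)^2\le2\Delta .
\end{gather*}
\end{claim}

\begin{proof}
Let $p$ and $q$ be the conditional laws of $Y_i$ given the smaller and the larger view, so that $\E\KL(q\|p)=\Delta$. Their means differ by $\sum_y|p(y)-q(y)|$, which is at most $\sqrt{2\KL(q\|p)}$ by Pinsker's inequality. This gives the second bound. Since $\log u\le u-1$,
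\[
\sum_yq(y)\Bigl|\log\frac{q(y)}{p(y)}\Bigr|=\KL(q\|p)+2\sum_yq(y)\Bigl(\log\frac{p(y)}{q(y)}\Bigr)_+\le\KL(q\|p)+\sum_y|p(y)-q(y)| .
\]
The expectation of the right-hand side is at most $\Delta+\sqrt{2\Delta}\le3\sqrt\Delta$.
\end{proof}

Call a random hypothesis $\psi$ an \emph{$(L,N)$-rule} if $\psi(x)$ is a fixed function of the view obtained by adding $x$ to the points of $N$ as one more unlabeled point. Such a hypothesis is determined by $\iota$ and $(Z_l)_{l\in N}$, and it remains a rule when $L$ and $N$ are enlarged. The Bayes predictor $e_{L,N}$ is the $(L,N)$-rule defined by
\[
e_{L,N}(X_i)=\E[Y_i\mid V(L,N\cup\{i\})]\qquad(i\notin N).
\]

\begin{claim}\label{cl:pure}
Let $\Delta=H(|L|,|N|+1)-H(|L|+1,|N|+2)$. Every $(L,N)$-rule $\psi$ satisfies
\[
\E\,\ip{\psi,f-e_{L,N}}^2\le\sqrt{2\Delta}.
\]
\end{claim}

\begin{proof}
Write $e=e_{L,N}$, and take distinct $i,i'\notin N$. Given $\iota$ and $(Z_l)_{l\in N}$, the examples $Z_i$ and $Z_{i'}$ are independent draws from $\cD$. So the left-hand side equals
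\[
\E\bigl[\psi(X_i)\,(Y_i-e(X_i))\;\psi(X_{i'})\,(Y_{i'}-e(X_{i'}))\bigr].
\]
Everything here except $Y_i$ is a function of $V'=V(L\cup\{i'\},N\cup\{i,i'\})$, so we may replace $Y_i$ by $\E[Y_i\mid V']$. Now apply Cauchy--Schwarz, Claim~\ref{cl:close}, and $\E(Y_{i'}-e(X_{i'}))^2\le1$.
\end{proof}

\subsection{Choice of Scales}

Let $R\ge2$ be the largest integer with $R^{3^R}\le k$, and let $\theta=3/R=O(1/\log\log k)$.

\begin{claim}\label{cl:scales}
There are integers $t\in[5k,20k^3]$ and $j\ge R$ such that $J=j^3\le k$ and
\begin{equation}\label{eq:scales}
H(k-J,t)-H(k-j,t+5k)\le\theta,\qquad H(k+j,t)-H(k+3J,t+5k)\le\theta .
\end{equation}
\end{claim}

\begin{proof}
For $t>4k$, the sum $\sum_{n=0}^{4k}H(n,t)$ lies in $[0,4k]$ and is non-increasing in $t$. So for one of the $4k^2$ values $t=5k,10k,\dots,20k^3$, it drops by at most $1/k$ between $t$ and $t+5k$. For this $t$, we have $H(n,t)-H(n,t+5k)\le1/k$ for all $n\le4k$.

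Let $j_s=R^{3^s}$. Since $3j_{s+1}\le j_{s+2}$, the intervals $[k-j_{s+1},k-j_s]$ and $[k+j_s,k+3j_{s+1}]$, for $0\le s<R$, cover each unit interval at most twice. So for some $s$, the total drop of $H(\cdot,t)$ over these two intervals is at most $2/R$. Take $j=j_s$.
\end{proof}

Thus the entropy is almost constant on long stretches on both sides of the window $[k-j,k+j]$. It may still drop sharply inside the window. Define
\[
L_0=\{1,\dots,k-J\},\qquad M=\{k-J+1,\dots,k-j\},\qquad W=\{k-j+1,\dots,k+j\}.
\]
Let $N_0$ consist of $L_0$ and the first $t-|L_0|$ negative integers. Put
\[
L_1=L_0\cup M\cup W,\qquad N_1=N_0\cup M\cup W,\qquad e_0=e_{L_0,N_0},\qquad e_1=e_{L_1,N_1}.
\]
Let $I$ be a set of $J+j$ indices outside $N_1$, let $i$ be one further index, and put $N_2=N_1\cup I\cup\{i\}$. Then $|N_0|=t$ and $|N_2|\le t+5k$. So \eqref{eq:scales} gives $\Delta\le\theta$ in every use of Claims~\ref{cl:close} and~\ref{cl:pure} below. In particular, for $s\in\{0,1\}$,
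\begin{equation}\label{eq:pure}
\E\,|\ip{\psi,f-e_s}|\le(2\theta)^{1/4}\qquad\text{for every $(L_s,N_s)$-rule }\psi .
\end{equation}

\subsection{The Likelihood Ratio Across the Window}

Let
\[
p(x,y)=\frac{1+y\,e_0(x)}2,\qquad q(x,y)=\frac{1+y\,e_1(x)}2,\qquad \ell=\log\frac{q(Z_i)}{p(Z_i)} .
\]
Let $\cG$ be the $\sigma$-algebra generated by $\iota$ and $(Z_l)_{l\in N_0}$. The next claim says that $\ell$ hardly depends on the test example $Z_i$.

\begin{claim}\label{cl:flat}
There is a $\cG$-measurable random variable $\kappa$ with $\E|\ell-\kappa|\le18\sqrt\theta$.
\end{claim}

\begin{proof}
Let $\cG_i$ be generated by $\cG$ and $Z_i$, and define
\[
\Lambda=\log P_i(L_1,N_2)-\log P_i(L_0\cup M,N_2),\qquad\kappa=\E[\Lambda\mid\cG].
\]
Since $p(Z_i)=P_i(L_0,N_0\cup\{i\})$ and $q(Z_i)=P_i(L_1,N_1\cup\{i\})$, Claim~\ref{cl:close} gives $\E|\ell-\Lambda|\le6\sqrt\theta$.

We first show that $\ell$ is nearly $\cG_i$-measurable. The variables $q(Z_i)$ and
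\[
q'=P_i(L_0\cup I,\ N_0\cup I\cup\{i\})
\]
are i.i.d.\ given $\cG_i$, because $I$ plays the role of $M\cup W$. By Claim~\ref{cl:close}, the logarithm of each is within $3\sqrt\theta$ of $\log P_i(L_1\cup I,N_2)$ in $L^1$. As $p(Z_i)$ is $\cG_i$-measurable, Jensen's inequality gives
\[
\E\bigl|\ell-\E[\ell\mid\cG_i]\bigr|\le\E|\log q(Z_i)-\log q'|\le6\sqrt\theta .
\]
Consequently,
\begin{equation}\label{eq:measurable}
\E\bigl|\ell-\E[\Lambda\mid\cG_i]\bigr|\le12\sqrt\theta .
\end{equation}

We next remove the dependence on $Z_i$ by exchanging the roles of $i$ and $W$. Let $G_1$ and $G_2$ be the logarithms of the conditional probability of the actual label vector $(Y_l)_{l\in W}$, given $V(L_0\cup M\cup\{i\},N_2)$ and given $V(L_0\cup M,N_2)$ respectively. By Bayes' rule,
\[
\Lambda=G_1-G_2 .
\]
Let $G$ be either of the two. The label vector has $4^j$ possible values, so $\PP[-G\ge j\log4+u]\le e^{-u}$ for $u\ge0$. Hence $(\E G^2)^{1/2}\le j\log4+\sqrt2\le3j$.

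By exchangeability, $G_1$ is unchanged when the examples indexed by $M\cup\{i\}$ are permuted, since all of them are labeled in its view. Likewise, $G_2$ is unchanged when the examples indexed by $I\cup\{i\}$ are permuted, since all of them are unlabeled in its view. Both sets have at least $J/2$ elements. Given $\cG$, the examples outside $N_0$ are i.i.d., so Lemma~\ref{lem:hoeffding}(i) yields
\[
\E\bigl(\E[G\mid\cG_i]-\E[G\mid\cG]\bigr)^2\le\frac{9j^2}{J/2}=\frac{18}{j}\le9\theta .
\]
Therefore $\E|\E[\Lambda\mid\cG_i]-\kappa|\le6\sqrt\theta$. Together with \eqref{eq:measurable}, this proves the claim.
\end{proof}

We now use that there are only two labels, to show that the predictor can move inside the window only if it starts from zero.

\begin{claim}\label{cl:nothing}
$\E\bigl[\|e_0\|_2^2\;\|e_1-e_0\|_1\bigr]=O(\theta^{1/4})$.
\end{claim}

\begin{proof}
Let $r=(1-p/q)_+$, with $r=0$ where $q=0$, and let $\tau=(1-e^{-\kappa})_+\in[0,1]$. The map $u\mapsto(1-e^{-u})_+$ is $1$-Lipschitz, so Claim~\ref{cl:flat} gives
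\begin{equation}\label{eq:r}
\E|r(Z_i)-\tau|\le18\sqrt\theta .
\end{equation}
We have $qr=(q-p)_+$ and $q(x,y)-p(x,y)=y\,(e_1(x)-e_0(x))/2$. Hence, for every $x$,
\begin{equation}\label{eq:binary}
\sum_{y}q(x,y)\,r(x,y)=\frac{|e_1(x)-e_0(x)|}2,\qquad\sum_{y}y\,q(x,y)\,r(x,y)=\frac{e_1(x)-e_0(x)}2 .
\end{equation}

Condition on $V(L_1,N_1\cup\{i\})$ and use the second identity. This gives
\[
\E\bigl[Y_i\,e_0(X_i)\,r(Z_i)\bigr]=\tfrac12\,\E\bigl[e_0(X_i)\,(e_1(X_i)-e_0(X_i))\bigr]=0,
\]
where the last step is the tower property. Replace $r(Z_i)$ by $\tau$ using \eqref{eq:r}, and condition on $\cG$, which determines $\tau$ and $e_0$. We obtain $|\E[\tau\ip{e_0,f}]|\le18\sqrt\theta$. Then \eqref{eq:pure} with $\psi=e_0$ gives
\begin{equation}\label{eq:tau}
\E\bigl[\tau\,\|e_0\|_2^2\bigr]=O(\theta^{1/4}).
\end{equation}

It remains to identify $\tau$. The function $\psi(x)=(r(x,1)-r(x,-1))/2$ is an $(L_1,N_1)$-rule. By the first identity in \eqref{eq:binary},
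\[
\E\bigl[r(Z_i)\bigm|\iota,(Z_l)_{l\in N_1}\bigr]=\tfrac12\|e_1-e_0\|_1+\ip{\psi,f-e_1}.
\]
So \eqref{eq:pure} and \eqref{eq:r} give $\E\bigl|\tau-\frac12\|e_1-e_0\|_1\bigr|=O(\theta^{1/4})$. Substitute this in \eqref{eq:tau}.
\end{proof}

\subsection{The Estimator}

The hypothesis $w$ is an $(L_0,N_0)$-rule. The hypothesis $h$ is an $(L_1,N_1)$-rule, since $[k]\subseteq L_1$. All hypotheses are bounded by $1$, so
\begin{align*}
\ip{w,f}^2&\le\|e_0\|_2^2+2\,|\ip{w,f-e_0}|,\\
|\ip{h,f}-\ip{h,e_0}|&\le\|e_1-e_0\|_1+|\ip{h,f-e_1}| .
\end{align*}
Multiplying these inequalities and using \eqref{eq:pure} and Claim~\ref{cl:nothing},
\[
\E\Bigl[\ip{w,f}^2\,\bigl|\ip{h,f}-\ip{h,e_0}\bigr|\Bigr]=O(\theta^{1/4}).
\]
Let $\Psi$ be the average of $h(X_l)\,e_0(X_l)$ over $k$ indices $l\in\{-1,\dots,-21k^3\}\setminus N_0$. This is a function of $V^*$, and $\E|\Psi-\ip{h,e_0}|\le k^{-1/2}$. Its average risk is therefore $O(\theta^{1/4})=O((\log\log k)^{-1/4})$, as required. \qed

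\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Estimating the loss is equivalent to estimating the advantage. We may assume throughout that $\varepsilon,\gamma<1$.

\paragraph{$(a)\Rightarrow(b)$.}
Fix $\varepsilon$ and $k$, and put
\[
r=\lceil9/\varepsilon^3\rceil,\qquad K=rk,\qquad n=m-K,\qquad\eta=\varepsilon^2/16,\qquad\delta=\eta^3/(128\,K\,2^K).
\]
By (a), there is an estimator $z\in[-1,1]$ that is within $\delta$ of $\adv_\cD(A(S))$ with confidence $1-\delta$. Consider the certifying learner that returns $\operatorname{sign}(z)A(S)$ with certificate $c=|z|-\delta$. For large $m$ it is $\delta$-valid, and
\begin{equation}\label{eq:c}
\PP\bigl[c(S)\ge|\adv_\cD(A(S))|-2\delta\bigr]\ge1-\delta .
\end{equation}
Let $B_0$ be the learner on $n$ examples that Theorem~\ref{thm:cert} provides, with $K$ in place of $k$. On a sample of size at least $n$, let $B$ return the average of $r$ independent runs of $B_0$, each on a uniformly random ordered subsample of size $n$, drawn without replacement. This learner is symmetric.

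\emph{Accuracy.} Each run receives the first $n$ examples of a reordering $S'$ of $S$. Given the reordering, $S'\sim\cD^m$ and $S=\sigma S'$ for a fixed $\sigma$. By Theorem~\ref{thm:cert}, the advantage of the run is below $c(S)$ with probability at most $\eta$. Since the advantage is linear in the hypothesis,
\[
\E\bigl(c(S)-\adv_\cD(B(S))\bigr)_+\le2\eta .
\]
So this quantity exceeds $\varepsilon/2$ with probability at most $\varepsilon/4$. With \eqref{eq:c} and $\delta\le\varepsilon/4$, this gives the inequality in (b).

\emph{Stability.} For $n\le N\le m$, let $U_N=\E[B(S_N)\mid S_N]$. The runs are independent given $S_N$, so $\E\|B(S_N)-U_N\|_2^2\le1/r$. Moreover, $U_N$ is a U-statistic of order $n$ whose kernel has norm at most $1$. By Lemma~\ref{lem:hoeffding}(ii), its variance $v(N)=\E\|U_N-\E U_N\|_2^2$ is convex and non-increasing in $N$, and $v(n)\le1$. Since $U_m$ is the conditional expectation of $U_{m-k}$ given the unordered sample,
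\[
\E\|U_{m-k}-U_m\|_2^2=v(m-k)-v(m)\le\frac kK\bigl(v(n)-v(m)\bigr)\le\frac1r .
\]
Hence $\E\|B(S_{m-k})-B(S)\|_2^2\le9/r\le\varepsilon^3$. By Markov's inequality, $B$ is $(\varepsilon,k)$-stable.

\paragraph{$(b)\Rightarrow(c)$.}
Apply (b) with $\varepsilon/2$, and use $|\adv_\cD(g)-\adv_\cD(g')|\le\|g-g'\|_1$.

\paragraph{$(c)\Rightarrow(d)$.}
Apply (c) with $\varepsilon/2$, and take $\gamma=\varepsilon/2$.

\paragraph{$(d)\Rightarrow(a)$.}
Given $\varepsilon$, take $\gamma$ from (d) with parameter $\varepsilon/2$. Take $k$ from Corollary~\ref{cor:abstain} with parameters $\varepsilon/2$ and $\gamma$, and then take $B$ from (d). Run the procedure of the corollary, and estimate the advantage by $0$ if it abstains.

Both guarantees hold together with confidence $1-\varepsilon$. In that case an output is within $\varepsilon/2$ of $\adv_\cD(A(S))$. An abstention implies $|\adv_\cD(B(S_{m-k}))|<\gamma$, and hence $|\adv_\cD(A(S))|<\varepsilon/2$. \qed

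\section{Proof of Theorem~\ref{thm:orth}}\label{app:orth}

\paragraph{$(d)\Rightarrow(e)$.}
Let $\gamma_0$ be given by (d) with parameter $\varepsilon/2$, and put $\gamma=\varepsilon\gamma_0^4/2$. Fix $k$, the learner $B$ from (d), and a prior. The marginal is common, so the auxiliary input of $B$ is independent of $\cD$. Condition on it and on $S_{m-k}$. Then $w=B(S_{m-k})$ is fixed, $\cD$ has law $\nu$, and $\ov_k$ is a function of $\cD$.

Let $Q$ be the set of $\cD$ with $|\ip{w,f_\cD}|\ge\gamma_0$ and $\ov_k<\gamma$. By Cauchy--Schwarz,
\[
\gamma_0^4\,\nu(Q)^2\le\Bigl\langle w\otimes w,\int_Qf_\cD\otimes f_\cD\,d\nu\Bigr\rangle^2\le\int_Q\!\int_Q\ip{f_\cD,f_{\cD'}}^2\,d\nu\,d\nu\le\gamma\,\nu(Q).
\]
So $\nu(Q)\le\varepsilon/2$. The event in (e) implies that $\cD\in Q$ or that the implication in (d) fails. Its probability is therefore at most $\varepsilon$.

\paragraph{$(e)\Rightarrow(d)$.}
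Let $\gamma\le1$ be given by (e) with parameter $\varepsilon/4$. Choose $r$ with $(1-\gamma/2)^r\le\varepsilon/4$. Choose $k'$ so that $k'$ fresh examples estimate the advantages of any $r$ given hypotheses to within $\sqrt\gamma/8$, with probability at least $1-\varepsilon/4$.

Fix $k$, a large $m$, and a prior. Consider the following learner on $m-k$ examples. It draws $\cD_1,\dots,\cD_r$ independently from the posterior given $S_{m-k-k'}$. It selects the $f_{\cD_l}$ with the largest absolute empirical advantage on the next $k'$ examples. It then rounds this function to a fixed finite grid, with error at most $\sqrt\gamma/8$.

If $\ov_{k+k'}\ge\gamma$, each draw satisfies $\ip{f_\cD,f_{\cD_l}}^2\ge\gamma/2$ with probability at least $\gamma/2$. So, except with probability $\varepsilon/2$, the output has absolute advantage at least
\[
\sqrt{\gamma/2}-3\sqrt\gamma/8\ge\sqrt\gamma/4 .
\]
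By (e), the implication in (d), with threshold $\sqrt\gamma/4$, therefore fails with probability at most $\varepsilon$ under the prior.

There are finitely many deterministic learners with outputs on the grid, and for each $\cD$ the failure probability is linear in their mixtures. By Lemma~\ref{lem:minimax}, a single mixture works for all $\cD\in\bbD_m$. \qed

\section{Details for the Examples}\label{app:examples}

\paragraph{Example~\ref{ex:parity}.}
The advantage of the rule is never negative, and it is positive only if the rule returns the target parity. In that case all labels agree with the target. If $m-d\to\infty$, the first $m-k$ inputs span $\bbF_2^d$ with probability at least $1-2^{d-m+k}\to1$. The same rule then returns the target on $S_{m-k}$ too, so (c) holds.

Otherwise there is an integer $s\ge0$ with $d\ge m-s$ for infinitely many $m$. Draw a noiseless target uniformly from the first $2^{m-s}$ parities, which form a subspace. The sample determines the target within this subspace with probability at least $\prod_{l\ge1}(1-2^{-l})>1/4$, and then $A$ returns it. After $m-k$ examples, the posterior is uniform on at least $2^{k-s}$ orthonormal functions. By Bessel's inequality, every learner has $\E\adv_\cD(B(S_{m-k}))^2\le2^{s-k}$. So (d) fails for $\varepsilon=1/8$.

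\paragraph{Example~\ref{ex:count}.}
We use the standard halving argument. Let $n=m-k$, and let $g_t$ be the average of the given functions that are consistent with $S_{t-1}$. The $t$-th example multiplies the number of consistent functions by $(1+y_tg_t(x_t))/2$, and this number never drops below $1$. Hence, for large $m$,
\[
\sum_{t\le n}y_tg_t(x_t)\ge\sum_{t\le n}\log\bigl(1+y_tg_t(x_t)\bigr)\ge\bigl(n-(1-c)m\bigr)\log2\ge\frac{cn}3 .
\]
The terms $y_tg_t(x_t)-\adv_\cD(g_t)$ are bounded martingale differences. So $\frac1n\sum_tg_t$ has advantage at least $c/4$ with probability $1-O(1/(c^2n))$, and (d) holds for every $A$.

\paragraph{Example~\ref{ex:unlabeled}.}
Under $\cD_s^{(\rho)}$, the advantage of $A(S)$ is $1-\rho$ if $\hat s=s$ and $0$ otherwise, while the constant $+1$ has advantage $1-\rho$. Now let $\rho=0$ and draw $s$ uniformly. With probability bounded away from zero, the $m$ vectors $v$ have rank $m-1$. Then two values of $s$ are equally likely given $S$, and the loss is equally likely to be $0$ and $1/2$.

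\section{Miscellaneous Lemmas}

The first lemma is the minimax theorem \cite{Sion} when the family is finite. The general case follows by compactness.

\begin{lemma}\label{lem:minimax}
Let $\mathcal R$ be a family of continuous convex functions on a compact convex set $\mathcal K\subseteq\mathbb R^n$, and let $\alpha\in\mathbb R$. Suppose that every finite convex combination of members of $\mathcal R$ is at most $\alpha$ at some point of $\mathcal K$. Then there is a point of $\mathcal K$ at which all members of $\mathcal R$ are at most $\alpha$.
\end{lemma}

\begin{lemma}[Hoeffding \cite{Hoeffding}]\label{lem:hoeffding}
Let $Z_1,Z_2,\dots$ be i.i.d.
\begin{enumerate}
\item[(i)] Every square-integrable function $G$ of $Z_1,\dots,Z_N$ satisfies $\sum_l\Var\E[G\mid Z_l]\le\Var G$.
\item[(ii)] Let $U_N$ be the average of a bounded symmetric kernel of order $n$ over all $n$-element subsets of $Z_1,\dots,Z_N$. There are numbers $\zeta_1,\dots,\zeta_n\ge0$ such that, for all $N\ge n$,
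\[
\Var U_N=\sum_{l=1}^n\binom nl^2\binom Nl^{-1}\zeta_l .
\]
\end{enumerate}
\end{lemma}

Each $\binom Nl^{-1}$ is convex and decreasing for $N\ge l$, so $\Var U_N$ is convex and non-increasing in $N$. For kernels whose values are hypotheses, apply (ii) at each $x$ and average over $x$.

\end{document}
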